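# Exact Non-submodular Minimization with Contour-Structured Supermodularity in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary pairwise energies on a planar graph, with arbitrary unary terms, whose supermodular edges lie across $r$ contours of unrestricted length. This structure arises when detected image edges are added to a submodular segmentation energy. We show that an exact minimizer on $n$ variables can be found deterministically in time $2^{O(\sqrt r\log r)}n^{O(1)}$. Under the Exponential Time Hypothesis, the exponent is optimal up to the logarithmic factor, even when the supermodular edges form a matching. The algorithm reduces the possible segmentation boundaries to $O(r^2)$ candidates and then branches on separators. The same bound holds for maximum weight independent set in plane graphs with $2r$ odd faces.

## 1 Introduction

Kawahara, Iyer and Bilmes [11] proposed minimizing a submodular function plus supermodular terms on a forest. They proved this NP-hard and gave four approximate methods. In their application to segmentation, the supermodular edges are placed across curves found by an edge detector. An image may have few such curves and still have very many supermodular edges, so enumerating the labels at those edges is hopeless. We ask how the cost of *exact* minimization depends on the number of curves, when the submodular part is a pairwise energy on the pixel grid or another planar graph.

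Planarity alone does not help. Planar energies built from agreement and disagreement costs are tractable without unary terms, and NP-hard with them [1]. A single curve falls within the tractable signed-minor classes of [7, 16]. For more curves, the closest work concerns independent sets, where the ends of the curves correspond to odd faces. Following work on graphs in surfaces [4], Choi et al. [3, Question 1.8] asked for an $f(k)n^{O(1)}$ algorithm for plane graphs with $k$ odd faces. Fiorini, Kober and McFarland [6] have since taken up this parameter. We claim no priority for tractability at fixed $k$, but we know of no earlier bound of this form with $f$ subexponential.

Such a bound does not follow from the usual separator argument. The cut function of a planar graph on $k$ terminals may need $2^{\Omega(k)}$ edges to represent [10], so we cannot simply compress the submodular part. Also, planar Steiner tree with $k$ terminals has no $2^{o(k)}n^{O(1)}$ algorithm under the Exponential Time Hypothesis (ETH) [13].

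Our main contribution is a $2^{O(\sqrt k\log k)}n^{O(1)}$ algorithm. It rests on two steps. First, two conflicting candidates for a piece of the optimal boundary can be compared by solving a smaller instance between them, and one is refuted. This extends the worst-case boundary tests used for persistency [8, 15] to pairs of candidates. Second, only a bounded number of essentially different candidates survive all inexpensive comparisons, independently of $n$. We prove this through VC-dimension. That tool has been used for curves with few pairwise crossings [2], whereas our curves may cross arbitrarily often. The final branching uses the separators of Marx and Pilipczuk [12].

Section 2 states the problem and both bounds, and Section 3 develops the algorithm. Section 4 gives applications and Section 5 concludes. The counting argument is in Appendix A.

**Notations and Preliminaries:** $\mathcal G=(\mathcal V,\mathcal E)$ is a simple graph with $n$ vertices embedded in the sphere. We identify each edge with its dual edge. We write $\delta(K)$ for the edges with exactly one end in $K\subseteq\mathcal V$. In a connected plane graph, an edge set is a cut exactly when all its dual degrees are even. Both sides of a simple dual cycle are connected. A set system of VC-dimension $d$ on $k$ points has at most $(k+1)^d$ sets [14]. All data are rational, and running times omit a fixed polynomial in their encoding length.

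## 2 Non-submodular Minimization with Contour-Structured Supermodularity

Up to a constant, every binary pairwise energy on $\mathcal G$ has the form

$$E(x)=\sum_{v\in\mathcal V}c_vx_v+\sum_{e=uv\in\mathcal E}w_e\,[\,x_u+x_v\not\equiv\sigma_e \pmod 2\,],\qquad x\in\{0,1\}^{\mathcal V},\tag{1}$$

where $w_e\ge0$, $\sigma_e=0$ on submodular edges, and $\sigma_e=1$ on supermodular edges. An edge is *violated* if its bracket equals one.

A face is *frustrated* if the sum of $\sigma$ along its boundary, with multiplicity, is odd. Every labeling violates an odd number of edges on a frustrated face and an even number on any other face. Let $k$ be the number of frustrated faces.

A *contour* is the edge set of a trail in the dual graph. If the supermodular edges split into $r$ contours, only the end faces of those contours can be frustrated. Hence $k\le2r$.

**Theorem 1.** *Under ETH, (1) cannot be minimized in time $2^{o(\sqrt r)}n^{O(1)}$ or $2^{o(\sqrt k)}n^{O(1)}$, even if the supermodular edges form a matching.*

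*Proof.* Under ETH, independent set on planar graphs with $\nu$ vertices has no $2^{o(\sqrt\nu)}$ algorithm [5]. Give each vertex $v$ the cost $-x_v$. Replace each edge $uv$ by a path $u,u',v',v$ with energy

$$2[x_u\ne x_{u'}]+2x_{u'}x_{v'}+2[x_{v'}\ne x_v].$$

Minimizing over $x_{u'},x_{v'}$ leaves $2x_ux_v$, so the optimum is minus the independence number. The supermodular edges form a matching of size at most $3\nu$, and each is a contour. □

**Theorem 2.** *A minimizer of (1) can be found deterministically in time $2^{O(\sqrt k\log k)}n^{O(1)}$. The exponent of $n$ is an absolute constant.*

**Approach to Optimization.** Fixing a variable deletes its vertex and changes some unary terms. Deletions only merge faces, so they do not increase $k$.

We *prepare* each instance with $n\ge4$ as follows. Add edges of weight zero until $\mathcal G$ is a simple triangulation. Whenever a new edge splits a face, choose its sign so that one part is unfrustrated. This preserves $k$. Then scale all data to multiples of $2^n$, and add $2^{i-1}$ to the unary coefficient of the $i$th vertex.

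The prepared instance has a unique minimizer $y$, which also minimizes the original. We call its frustrated triangles *terminals*. Choose one corner of each terminal, and let the *mass* $\mu(K)$ be the number of terminals whose chosen corner lies in $K$.

In the dual graph, the edges violated by $y$ have degree $0$ or $2$ away from the terminals. They therefore split into cycles that avoid the terminals, and *arcs* that meet terminals exactly at their two ends. Each terminal has one or three arc ends. We will remove the cycles, list candidates for the arcs, and branch.

## 3 Optimization

Subsection 3.1 gives the base case, and Subsection 3.2 the comparison of candidates. Subsection 3.3 builds the candidate lists, and Subsection 3.4 completes the recursion.

### 3.1 Height Lifting (HL)

We represent labels as parities of integer heights. The use of orientations for this purpose goes back to Gerards [7].

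**Proposition 3.** *Problem (1) can be solved in time $2^kn^{O(1)}$.*

*Proof.* Prepare the instance and orient its edges. For $g\in\mathbb Z^{\mathcal E}$, let $\operatorname{curl}g$ be the vector of signed sums of $g$ around the faces.

Consider each face vector $b$ that is $\pm1$ on terminals, is zero elsewhere, and sums to zero. The vector $b-\operatorname{curl}\sigma$ is even and sums to zero. Correcting it along a dual spanning tree gives $\varepsilon\equiv\sigma\pmod 2$ with $\operatorname{curl}\varepsilon=b$ and entries of size $O(n)$. Minimize

$$H_b(p)=\sum_v c_v\,(p_v\bmod 2)+\sum_{e=(u,v)}w_e\,|p_u-p_v+\varepsilon_e|$$

over integers $|p_v|\le n(1+\|\varepsilon\|_\infty)$. Arbitrary unary terms plus convex functions of label differences can be minimized by one minimum cut of polynomial size [9]. We always have $H_b(p)\ge E(p\bmod2)$.

Split the edges violated by $y$ into closed dual trails and $k/2$ open trails that pair up the terminals. Traversing them defines a vector $g$ that is $\pm1$ on these edges and zero elsewhere. Its curl is one of the vectors $b$.

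For this $b$, the vector $g-\varepsilon$ has zero curl, so $g_e-\varepsilon_e=p_u-p_v$ for an integer vector $p$. Normalize $p$ to equal $y$ at one vertex. Then $p$ is in range, $p\equiv y\pmod2$, and $H_b(p)=E(y)$. □

### 3.2 Pairwise Elimination (PE)

A *candidate* is an edge set $A$ together with labels on the ends of its edges, called *pins*, that violate every edge of $A$. It is *true* if its pins agree with $y$. The empty candidate is true.

Let $A,B$ be candidates such that $A\triangle B$ is a cut, and let $K$ be a component of $\mathcal G-(A\cup B)$. For $e\in\delta(K)\cap(A\triangle B)$, let $u_e$ be its end in $K$. Let $\iota_e$ be the pin of $u_e$ in the candidate that contains $e$. Define

$$\Phi(z)=E_K(z)+\sum_{e\in\delta(K)\cap(A\triangle B)}w_e\,[z_{u_e}=\iota_e],\qquad z\in\{0,1\}^K,$$

where $E_K$ consists of the terms of (1) with all variables in $K$.

The *duel* on $K$ computes the minimizer $z_A$ of $\Phi$ subject to the pins of $A$, and likewise $z_B$. The perturbation makes $\Phi$ injective. So either one value is strictly smaller, or $z_A=z_B$, which we call a *tie*.

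**Lemma 4.** *If $A$ is true, then $\Phi(z_A)\le\Phi(y|_K)\le\Phi(z_B)$. Hence the candidate with the strictly larger value is false. In a tie, $y|_K=z_A=z_B$ if either candidate is true.*

*Proof.* The first inequality holds by definition. For the second, replace $y|_K$ by $z_B$ to obtain $y'$. We compare the changes in $E$ and $\Phi$ on each $e\in\delta(K)$.

- If $e\in A\setminus B$, then $y'$ violates $e$ exactly when $y'_{u_e}=\iota_e$. The changes are equal.
- If $e\in B\setminus A$, then $y'_{u_e}=\iota_e$. Either nothing changes, or $\Phi$ gains $w_e$ and $E$ gains at most $w_e$.
- If $e\in A\cap B$, it does not occur in $\Phi$. Its cost in $E$ cannot rise, since $y$ violates it.

Thus $0\le E(y')-E(y)\le\Phi(z_B)-\Phi(y|_K)$. □

Each half of a duel is an instance of (1) on a subgraph of the component $K$. Indeed, an edge of $A\cup B$ with both ends in $K$ lies in $A\cap B$, so its ends are pinned in both halves.

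A *strand* is a candidate whose edges form a dual trail $\tau_0,e_1,\tau_1,\dots,e_\ell,\tau_\ell$ in which the *inner* triangles $\tau_1,\dots,\tau_{\ell-1}$ are unfrustrated. An unfrustrated triangle has at most two violated edges, so no inner triangle occurs twice in the sequence. The pins on $e_1$ determine all the others.

The *ends* of a strand are the data $(\tau_0,e_1,e_\ell,\tau_\ell)$ and the pins on $e_1$. If $\tau_0=\tau_\ell$ is unfrustrated, we may forget the ends and obtain a *closed strand*, all of whose triangles are inner. A *bundle* is either a family of strands with the same ends or a family of closed strands.

For $A,B$ in a bundle, $A\triangle B$ is a cut. Let $R(A,B)$ be its side that avoids a fixed base vertex. When the strands have ends, the base vertex is taken on $e_1$.

**Lemma 5.** *(a) If $K$ is a component of $\mathcal G$ minus the union of $j$ strands, then $K$ has at most $\mu(K)+j$ frustrated faces.*

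*(b) Let $A,B$ in a bundle have different edge sets, and let them share an edge $e$ with the same pins. If they have ends, assume $e=e_1$. Then some vertex on the side of $A\triangle B$ opposite to $e$ is pinned differently by $A$ and $B$.*

*Proof.* (a) Each face of $K$ that is not a face of $\mathcal G$ contains an edge of one of the strands. Each strand lies within one face of $K$. Every other frustrated face is a terminal with all corners in $K$.

(b) Follow both strands from $e$ until they part, in a triangle $uvw$ entered through $uv$. Up to this point the pins agree, and all pinned vertices lie on one side of the cut. Say $A$ leaves through $uw$ and $B$ through $vw$. Then $uw\in A\setminus B$, so $w$ is on the other side. The pins of $A$ violate $uw$ and those of $B$ do not, so they differ at $w$. □

**Algorithm 1** Filter$(\mathcal L,t)$ for a bundle $\mathcal L$.

1. For each pair $A,B\in\mathcal L$, hold a duel on each component of $\mathcal G-(A\cup B)$ of mass at most $t$.
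2. Discard every strand that loses a duel. For each tie, record the common labeling for both strands.
3. Discard every strand whose records conflict.
4. For each survivor $A$, extend its pins and records arbitrarily to $x^A\in\{0,1\}^{\mathcal V}$.

By Lemma 4, true strands survive and their records agree with $y$. The survivors are *$t$-coherent*, meaning that

$$x^A=x^B\ \text{ on every component of }\mathcal G-(A\cup B)\text{ of mass at most }t.\tag{2}$$

By Lemma 5(a), every instance solved by the filter has at most $t+2$ frustrated faces.

**Lemma 6.** *Let $c=\lceil k/t\rceil$. A $t$-coherent bundle can be partitioned into $(k+1)^{O(c^5)}$ classes such that $\mu(R(A,B))=0$ whenever $A,B$ are in the same class.*

The proof is given in Appendix A.

### 3.3 Strand Enumeration (SE)

Assume that $k$ exceeds a large constant, and put $t=\lfloor k^{0.9}\rfloor-3$. Lemma 6 then gives at most $N=k^{O(\sqrt k)}$ classes.

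A recursive call is *small* if it has at most $k^{0.9}$ frustrated faces. All our other calls will have at most $5k/6$, and are called *large*. The *size* of a call is its number of vertices, which is always at most $n$. A computation is *affordable* if it uses only

- $k^{O(\sqrt k)}n^{O(1)}$ time outside recursive calls,
- small calls of total size $k^{O(\sqrt k)}n^{O(1)}$, and
- large calls of total size $k^{O(\sqrt k)}n$.

The last bound is linear in $n$ so that the exponent of $n$ does not grow with the depth of the recursion.

**Proposition 7.** *There is an affordable computation, without large calls, that produces for each choice of ends a list of at most $N$ strands. Each list contains the true strand with those ends, if there is one.*

*Proof.* Let $A\ne B$ belong to a $t$-coherent bundle with common ends. By Lemma 5(b), $x^A$ and $x^B$ differ somewhere in $R(A,B)$. This set is a union of components of $\mathcal G-(A\cup B)$, so (2) gives

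$$\mu(R(A,B))>t.\tag{3}$$

By Lemma 6, the bundle has at most $N$ members.

Start with all strands of length one. Extend each listed strand of length $\ell$ by one edge in the at most two possible ways. Group the results by their ends, and filter each group at threshold $t$. Prefixes of true strands are true, so none is lost. After $|\mathcal E|$ rounds, merge the lists of all lengths for each choice of ends, and filter once more. □

**Proposition 8.** *There is an affordable computation that produces $O(k^2)$ strands including all arcs of $y$.*

*Proof.* There are $O(k^2)$ choices of ends at terminals. Filter each of their lists again, at threshold $2k/3$. The large calls have total size $O(k^2N^2n)$.

Suppose three strands survive in one list. As in (3), each of their three sets $R(\cdot,\cdot)$ has mass above $2k/3$. But every vertex lies in none or two of these sets, so the masses sum to at most $2k$. Hence at most two strands survive in each list. □

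The same argument would need too many large calls for closed strands, which have no known starting edge. We treat them separately.

**Proposition 9.** *There is an affordable computation that either certifies that no closed strand is true, or finds $y|_K$ for a nonempty set $K$. If it finds $K$ after making a large call, then deleting $K$ decreases $k$.*

*Proof.* To *test* a candidate $\delta(K)$, with $K$ connected, hold a duel on $K$ against the empty candidate. By Lemma 4, a tie determines $y|_K$, in which case we stop. Any other outcome proves the candidate false.

Collect the closed strands from Proposition 7, and filter them together at threshold $t$. They fall into at most $N$ classes. We first shrink each class.

Let $A_1,A_2,A_3$ in one class have distinct edge sets. Write $x^i=x^{A_i}$ and $R_{ij}=R(A_i,A_j)$. By (2), $x^i=x^j$ on $R_{ij}$. Each vertex of $D=R_{12}\cup R_{13}\cup R_{23}$ lies in exactly two of these sets, so all three labelings agree on $D$. After renumbering, $D_1=R_{12}\cap R_{13}$ is nonempty.

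No edge of $A_2\cap A_3$ has an end in $D_1$. Such an edge would have the same pins in both strands and would lie outside $R_{23}$. Lemma 5(b) would then contradict $x^2=x^3$ on $R_{23}$.

Consequently, an edge of $\delta(D_1)$ lies either in $A_1$, or in exactly one of $A_2,A_3$ and not in $A_1$. In the second case both its ends are in $D$. In both cases $x^1$ violates it. An edge inside $D_1$ lies in all three strands or in none, hence in none.

Let $K$ be a component of $\mathcal G[D_1]$. Then $\delta(K)$, with pins from $x^1$, is a candidate. It is true whenever $A_1$ is true, because the records of $A_1$ cover $D$. Since $\mu(K)=0$, Lemma 5(a) shows that its test involves at most three frustrated faces. We run the test, and either stop or discard $A_1$.

Repeating this leaves at most two edge sets per class, hence at most $4N$ strands. Test each on its side of smaller mass, beginning with those for which this mass is at most $t$. By Lemma 5(a), these first tests use small calls. The remaining tests have at most $k/2+1$ frustrated faces and total size $O(Nn)$.

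If no test ties, no closed strand is true. If one of the remaining tests ties, then $\mu(K)>t$. Deleting the connected set $K$ merges more than $t$ terminals into one face, so $k$ decreases. □

### 3.4 Separator Branching (SB)

We use the following guarded separator theorem.

**Theorem 10** (Marx and Pilipczuk [12]). *Let $H$ be a connected planar graph whose positive edge lengths give distinct paths distinct lengths. Let $\mathcal D$ be a family of $d$ connected vertex sets, called objects, and let $q\ge4$. In time $d^{O(\sqrt q)}|H|^{O(1)}$ one can list $d^{O(\sqrt q)}$ pairs $(\mathcal Q,\Gamma)$, with $\mathcal Q\subseteq\mathcal D$, $|\mathcal Q|=O(\sqrt q)$ and $\Gamma\subseteq V(H)$. For every family $\mathcal F\subseteq\mathcal D$ of $q$ disjoint objects, some listed pair satisfies:*

1. *$\mathcal Q\subseteq\mathcal F$;*
2. *the object of $\mathcal F$ nearest to any vertex of $\Gamma$ belongs to $\mathcal Q$;*
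3. *each component of $H-\Gamma$ fully contains at most $2q/3$ objects of $\mathcal F$.*

**Proposition 11.** *Suppose that no closed strand is true. Given the list of Proposition 8, we can compute $k^{O(\sqrt k)}$ partial labelings in time $k^{O(\sqrt k)}n^{O(1)}$. One of them agrees with $y$ and has a domain $U$ such that each component of $\mathcal G-U$ has at most $5k/6$ frustrated faces.*

*Proof.* Let $H$ be the barycentric subdivision of $\mathcal G$, with distinct powers of two as edge lengths. Its nodes are the vertices, edges and triangles of $\mathcal G$, joined by incidence. The *corners* of a node are the vertices of $\mathcal G$ that it contains.

The objects are the single terminals and the sets $\{e_1,\tau_1,\dots,\tau_{\ell-1},e_\ell\}$ of the listed strands. Let $\mathcal F$ consist of the terminals and the true arcs. These objects are disjoint, they contain every violated edge, and their number satisfies $3k/2\le q\le5k/2$.

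Enumerate $q$, the pair $(\mathcal Q,\Gamma)$, and the corner labels of each object of $\mathcal Q$. There are at most eight choices per object. Join each node of $\Gamma$ to its nearest object of $\mathcal Q$ by a shortest path. Let $U$ be the set of corners of these paths and of $\mathcal Q$.

Consider the correct choice. By property 2, each path meets the objects of $\mathcal F$ only at its last node. So none of its other nodes is, or contains, a violated edge. Consecutive nodes share a corner. Propagating labels along the paths without violations therefore recovers $y|_U$. Moreover, $\mathcal G[U]$ has at most $|\mathcal Q|$ components.

Let $K$ be a component of $\mathcal G-U$. All nodes whose corners lie in $K$ belong to one component $C$ of $H-\Gamma$. Suppose $j$ terminals lie outside $C$. A true arc outside $\mathcal Q$ avoids $\Gamma$, so it lies in $C$ if one of its terminals does. Counting the objects not contained in $C$ gives

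$$j+\tfrac32j+|\mathcal Q|\ \ge\ q/3\ \ge\ k/2.$$

Thus $j\ge k/5-O(\sqrt k)$. Every face of $K$ that is not a face of $\mathcal G$ contains a component of $\mathcal G[U]$. So $K$ has at most $k-j+|\mathcal Q|\le5k/6$ frustrated faces. □

Let $k_0$ be the parameter of the original input. Let $k^*$ be the maximum of $\sqrt{k_0}$ and a sufficiently large constant.

**Algorithm 2** Exact minimization of (1).

1. If $n\le3$, enumerate. If $k\le k^*$, use Proposition 3. Otherwise prepare the instance and continue.
2. Build the lists of Proposition 7 and run Proposition 9. If it finds $y|_K$, fix these variables and return to line 1.
3. Compute the partial labelings of Proposition 11. Discard those that leave a component with more than $5k/6$ frustrated faces.
4. Complete each remaining partial labeling by solving its components recursively. Return the best completion.

*Proof of Theorem 2.* Correctness follows by induction on $k$ from the propositions above.

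One call passes through line 2 at most $n$ times. By Proposition 9, at most $k+1$ of these passes make large calls. The components in line 4 are disjoint for each partial labeling. Hence the whole call is affordable.

Every recursive step reduces the parameter to at most $5/6$ of its value, so the depth is $O(\log k_0)$. Since $0.9^7<1/2$, a branch reaches the base case after at most seven small steps. Fix a sequence of step types, small or large. The calls reached by that sequence have total size at most

$$n^{O(1)}\prod_{i\ge0}k_0^{\,O(\sqrt{(5/6)^ik_0})}=k_0^{O(\sqrt{k_0})}n^{O(1)},$$

because only the small steps contribute further powers of $n$. There are $k_0^{O(1)}$ such sequences.

Each call, including a base case, does $k_0^{O(\sqrt{k_0})}n^{O(1)}$ work of its own. Once denominators are cleared, each pass adds $O(n)$ bits to the data, so encoding lengths stay polynomial. □

## 4 Applications to Image Segmentation and Independent Sets

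Consider a four-neighbor image grid with arbitrary data terms and submodular smoothness terms. Suppose that repulsive terms make the edges across $r$ detected curves supermodular. Theorem 2 finds an optimal segmentation in time $2^{O(\sqrt r\log r)}n^{O(1)}$, whatever the lengths of the curves. Closed curves need not be counted. The bound also holds for any supermodular forest with $r$ edges in a planar energy, since each edge is a contour.

The planarity of the submodular part cannot be dropped. Given a Max-Cut instance, place a pair $u_i,v_i$ across one straight contour for each vertex $i$, and force its labels to differ by a heavy supermodular edge. For each edge $ij$, add the term $[x_{u_i}\ne x_{v_j}]$, drawn around an end of the contour. The optimum is the least number of uncut edges. Thus one contour is already NP-hard if submodular edges may cross each other.

Theorem 2 places no restriction on which edges are supermodular. Taking all of them gives the following.

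**Corollary 12.** *A maximum weight independent set in a plane graph with $k$ odd faces can be found in time $2^{O(\sqrt k\log k)}n^{O(1)}$.*

*Proof.* For vertex weights $a_v$ and $M>\sum_v|a_v|$, minimize $-\sum_va_vx_v+M\sum_{uv\in\mathcal E}x_ux_v$. The frustrated faces are exactly the odd faces. □

## 5 Conclusions

For planar pairwise energies, the cost of supermodularity is governed by the number of contours. Under ETH, the exponent is the square root of that number, up to a logarithmic factor. We have not removed this factor, and we do not cover the higher-order superpixel terms used in [11]. The fixed exponent of $n$ in Theorem 2 is large, so Proposition 3 is the better method when there are very few contours.

## A Proof of Lemma 6

Keep one strand for each edge set, and put $s=2c+8$. We show that any $m$ strands divide $\mathcal V$ into at most $10m^3s^4$ groups, with no group split by a cut $A\triangle B$ between two of them. A component of $\mathcal G-(A\cup B)$ is *heavy* if its mass exceeds $t$. There are at most $c$ heavy components for each pair.

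**Drawing the strands.** Regard each face as a Euclidean triangle. Let each strand meet each of its edges at one interior point, and join these points by straight chords in its inner triangles. If the strands have ends, they all start at one point $a$ of the first edge and finish at one point $a'$ of the last. Otherwise the drawing is in general position. Among such drawings, choose one with the fewest crossings.

Fix two strands $A,B$. Their chords cut each common inner triangle into pieces. A *rung* is the segment between their two distinct points on a common edge. A piece containing no corner of the triangle has one of two forms:

- a quadrilateral with two rungs;
- a triangle with one rung, whose apex is a crossing, $a$ or $a'$.

These pieces glue along rungs into strips. A strip cannot close up, since $A\ne B$.

No strip ends in a crossing at both ends. Otherwise, exchange the points of $A$ and $B$ on all its rungs. This removes the two crossings. It changes the union of the chords only by uncrossing them in the two end triangles, which adds no crossing with a third chord. This contradicts minimality.

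**Clashes and marked faces.** Let $p\notin A$ lie in an inner triangle of $A$. Exactly one labeling of its three corners violates none of its edges and agrees with $x^A$ on the corners on $p$'s side of $A$. Call it $\lambda_A(p)$. Crossing $A$ complements it.

In a common inner triangle, say that $A,B$ *clash* at $p$ if $\lambda_A(p)\ne\lambda_B(p)$. Clashing is constant on each piece and is preserved across rungs. At a crossing of $A$ and $B$, exactly two opposite quadrants clash.

*Mark* a face of the drawing $A\cup B$ if it contains a heavy component or has $a$ or $a'$ on its boundary. If the two curves are disjoint, mark all three faces. At most $c+4$ faces are marked.

*(i) If $A,B$ clash at $p$, then $p$ lies in a marked face of $A\cup B$.*

Follow the piece or strip containing $p$. This gives a curve of clashing points that leads to $a$, to $a'$, or to a corner $w$. In the last case $x^A_w\ne x^B_w$, so $w$ lies in a heavy component by (2).

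*(ii) If $A,B$ clash at $p$, and $p$ is not on a third strand $C$, then $p$ lies in a marked face of $A\cup C$ or of $B\cup C$.*

Follow the curve from (i), crossing rungs away from $C$. Suppose it never meets $C$. If it reaches $a$ or $a'$, we are done. If it reaches $w$, then $x^C_w$ differs from $x^A_w$ or from $x^B_w$, and (2) applies.

Otherwise, stop just before it first meets $C$. The current triangle is inner for all three strands, so $C$ clashes there with $A$ or with $B$. Apply (i) to that pair.

*(iii) Each point of $A\setminus C$ has a marked face of $A\cup C$ on at least one side.*

This is clear if the curves are disjoint. Otherwise, follow $A$ to its next point on $C$. That point is $a$, $a'$ or a crossing. At a crossing, one of the two quadrants beside our route clashes, and (i) applies.

**Passing to closed curves.** If the strands have ends, pass to the double cover of the sphere branched at $a$ and $a'$. This cover is a sphere, and each strand lifts to a simple closed curve. Lift the marks and the clashes. In either case we now have $m$ simple closed curves, at most $s$ marked faces per pair, and properties (i)–(iii). We do not count $a,a'$ as crossings.

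The *pattern* of a point records its side of each curve. In the covering case, give each vertex the pattern of one of its lifts. If two vertices have the same pattern, a curve between them in the original sphere crosses every strand an even number of times. So no cut $A\triangle B$ separates them, and it suffices to count patterns.

**Counting patterns.** Fix $A,B$ and two marked faces $K_1,K_2$ of $A\cup B$. Let $X$ be the set of crossings of $A,B$ whose clashing quadrants lie in $K_1$ and $K_2$. Order $X$ cyclically along $A$. A third curve $C$ splits $X$ into maximal runs lying on one side of $C$. We claim that there are at most $2s^2$ runs.

Consider the two clashing quadrants at $v\in X$. By (ii), each lies in a marked face of $A\cup C$ or of $B\cup C$. They are on opposite sides of both $A$ and $B$. So by (iii), at least one lies in a marked face of $A\cup C$, and at least one in a marked face of $B\cup C$.

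We can therefore assign one quadrant to a marked face of $A\cup C$ containing it, and *the other* to a marked face of $B\cup C$ containing it. The *signature* of $v$ consists of these two faces and the index $i$ for which the first quadrant lies in $K_i$. There are at most $2s^2$ signatures.

Suppose $v,v'$ have the same signature, say with $i=1$. Join them by a curve $\pi_1$ in the specified face of $A\cup C$, and by a curve $\pi_2$ in the specified face of $B\cup C$. The closed curve $\pi_1+\pi_2$ lies on one side of $C$.

If $v,v'$ are in different runs, there are $u,u'\in X$ on the other side of $C$ such that $v,u,v',u'$ occur in this order along $A$. Join $v,v'$ by simple curves $\rho_1$ in $K_1$ and $\rho_2$ in $K_2$. Modulo two,

$$\rho_1+\rho_2=(\pi_1+\pi_2)+(\pi_1+\rho_1)+(\pi_2+\rho_2).\tag{4}$$

None of these closed curves contains $u$ or $u'$. The left side crosses $A$ exactly at $v$ and $v'$, so its winding numbers at $u$ and $u'$ differ modulo two.

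Each curve on the right has equal winding numbers at $u$ and $u'$. For the first, join these points through the other side of $C$. The second lies on one side of $A$ apart from $v,v'$, so join them through the other side of $A$. For the third, use $B$ in the same way. This contradicts (4). Hence different runs share no signature, which proves the claim.

It follows that the points of $X$ have at most $2ms^2$ patterns with respect to the other $m-2$ curves. By (i), every crossing belongs to one of at most $\binom m2s^2$ such sets $X$, and each crossing has four quadrants.

A region of the arrangement with no crossing on its boundary either touches $a$ or $a'$, or borders a curve disjoint from all the others. There are at most $4m$ regions of the first kind and $2m$ of the second. The number of patterns is therefore at most

$$6m+4\binom m2s^2\cdot2ms^2\le10m^3s^4.$$

**Counting classes.** Fix a strand $A_0$, and consider the set system $\{R(A,A_0)\}$ on $\mathcal V$. Suppose it shatters $2^j$ vertices. Then $j$ of its sets distinguish all these vertices. The corresponding $j$ strands, together with $A_0$, give $2^j\le10(j+1)^3s^4$. So the VC-dimension is $O(s^4\log^3s)=O(c^5)$.

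Classify the strands by the trace of $R(A,A_0)$ on the chosen corners of the terminals. There are $(k+1)^{O(c^5)}$ classes. Since $R(A,B)=R(A,A_0)\triangle R(B,A_0)$, two strands in the same class have $\mu(R(A,B))=0$. □
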